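# Sparse PCA with a Floor Instead of an Error: $O(k/\varepsilon)$ Features That Dominate Every $k$-Subset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding the Singular Value Decomposition (SVD) of a covariance matrix $A$ is known to solve $k$-sparse principal component analysis with $k/\varepsilon^3$ features and additive error $3\varepsilon\operatorname{Tr}(A)$. We show that the error can be replaced by a floor, above which nothing is lost. Our first algorithm selects one set of $O(k/\varepsilon)$ features in deterministic polynomial time. Take any $k$ features, and any of their principal directions with variance at least $\varepsilon\operatorname{Tr}(A)$. The selected set explains at least as much variance along that same direction. Its spectrum therefore dominates the spectrum of every $k$-subset down to the floor, and its size is optimal up to a constant factor. Our second algorithm rounds a semidefinite program and needs only $2k/\varepsilon$ features to match the total variance above the floor, for any prescribed number of components. Under the Dense versus Random hypothesis, the exponent of $1/\varepsilon$ cannot be improved even for a single component.

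## 1 Introduction

Sparse Principal Component Analysis (SPCA) looks for a direction of large variance that involves few features. For a positive semidefinite (PSD) matrix $A\in\mathbb R^{n\times n}$ and an integer $k\ge1$, its optimal value is
$$\mathcal Z^*=\max\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}.$$
The problem is NP-hard, so it is natural to let an algorithm use more than $k$ features.

Chowdhury, Drineas, Woodruff and Zhou (2020) keep the rows of large norm in the matrix of the top $1/\varepsilon$ singular vectors of $A$. These $k/\varepsilon^3$ features support a unit vector of value at least $\mathcal Z^*-3\varepsilon\operatorname{Tr}(A)$. Their analysis has an interesting property: it never uses the optimality of the vector it competes with. A single set of features approximately beats all $k$-subsets at once.

We ask whether a single small set can beat all $k$-subsets *exactly*, in *all* of their significant principal components. Even the existence of such a set is unclear. The principal directions of the $k$-subsets may span the whole space, and no slack is available to pay for discarding the small singular values.

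**Notation.** We write $\sigma_j(M)$ for the $j$-th largest eigenvalue of a PSD matrix $M$, with $\sigma_j(M)=0$ beyond its dimension, and $\sigma_j=\sigma_j(A)$. A *$k$-set* is a subset of $[n]$ of size at most $k$. The principal submatrix on $S$ is $A_S$, the columns in $S$ form $A_{*S}$, and $g_S$ is the restriction of a vector $g$. Fix a data matrix $B$ with $B^\top B=A$ and columns $b_1,\dots,b_n$, and put
$$C_S=\sum_{i\in S}b_ib_i^\top,\qquad \|u\|_S^2=u^\top C_Su.$$
For a unit vector $u$, the quantity $\|u\|_S^2$ is the variance that the features in $S$ explain along $u$. The matrices $C_S$ and $A_S$ have the same nonzero eigenvalues. The unit eigenvectors of $C_S$ are the *principal directions* of $S$, and $E_\mu(S)$ is the span of those with eigenvalue at least $\mu$. Finally, $\langle M,N\rangle=\operatorname{Tr}(MN)$ and $t_+=\max(t,0)$.

### 1.1 Our Contributions

Our first algorithm (`floor-svd`, Section 2) answers the question. Given a floor $\lambda$, it returns a set $T$ of $O(km)$ features, where $m$ is the number of eigenvalues of $A$ above $\lambda/100$. For every $k$-set $S$ and every principal direction $u$ of $S$ with variance at least $\lambda$, it guarantees $\|u\|_T\ge\|u\|_S$. It also guarantees
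$$\sigma_j(A_T)\ge\sigma_j(A_S)\qquad\text{whenever }\sigma_j(A_S)\ge\lambda.$$
With $\lambda=\varepsilon\operatorname{Tr}(A)$ the size is $O(k/\varepsilon)$ for every input. So whenever the bound $\mathcal Z^*-3\varepsilon\operatorname{Tr}(A)$ is positive, we obtain the full value $\mathcal Z^*$, with $O(k/\varepsilon)$ features in place of $k/\varepsilon^3$. The later components cost no additional features. This addresses the question about multiple components raised by Chowdhury et al.

Our second algorithm (`floor-sdp`, Section 3) has small constants, but it controls only the sum of the top $r$ eigenvalues above the floor. For $r=1$ its guarantee is easy to state. If the best $k$-sparse component explains a fraction $\rho$ of the total variance, the algorithm finds a component at least as good with $\lceil k(2/\rho-1)\rceil$ features.

Section 4 gives two lower bounds. The guarantee of `floor-svd` requires $k/\varepsilon$ features unconditionally. Under the Dense versus Random hypothesis, no polynomial-time algorithm attains $\mathcal Z^*$ with $\operatorname{poly}(k)/\varepsilon^{1-\delta}$ features.

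**Applications to Sparse Kernel PCA.** Let $A_{ij}=\exp(-\|x_i-x_j\|_2^2)$ for points in $[0,1]^p$, with $p$ fixed. Truncating the series of $\exp(2x_i^\top x_j)$ at degree $O(\log n)$ gives a matrix of rank $O(\log^pn)$ that is entrywise within $1/(100n)$ of $A$. Hence $m=O(\log^pn)$ at the floor $\lambda=1\le\mathcal Z^*$. Thus $O(k\log^pn)$ points suffice to match the best $k$ points exactly.

### 1.2 Prior work

SPCA is exactly solvable at constant rank (Asteris et al., 2011). Papailiopoulos et al. (2013) lose an additive $\sigma_{d+1}$ in time $n^{O(d)}$. Chan et al. (2016) give polynomial approximation ratios and hardness results. Semidefinite programming (SDP) relaxations go back to d'Aspremont et al. (2007). Cifuentes and Li (2026) bound the gap of one such relaxation by roughly the rank when $A$ is close to low rank. These results all keep the sparsity equal to $k$.

With relaxed sparsity, the closest work is Chowdhury et al. (2020). An *additive* error $\varepsilon\operatorname{Tr}(A)$ can also be obtained by keeping the $\lceil k/\varepsilon\rceil$ largest diagonal entries, so our contribution lies in removing the error. Iakovidis and Pensia (2026) find a $k^{O(L)}$-sparse vector of value $k^{-1/(2L)}\mathcal Z^*$. Their sparsity does not depend on the spectrum, but their guarantee is lossy and concerns one component. In sparse regression, matching the best $k$-sparse solution with more features is a standard goal, and its price is the condition number (Axiotis and Sviridenko, 2021; Lin et al., 2026).

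We use several known tools. Lemma 2.1 combines volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023) with the peeling technique for robust coresets (Agarwal et al., 2008). That lemma alone settles the case where $A$ has rank $m$. Lemma 2.2 is a one-sided form of the barrier argument of Batson et al. (2012); see Lau and Zhou (2020) for stronger versions. Repeated halving appears in Cohen et al. (2015). The main new step is Lemma 2.4, which lets these low-dimensional tools act on a full-rank matrix without loss. Our SDP adds a matrix-valued budget constraint to relaxations in the style of d'Aspremont et al. (2008) and Li and Xie (2020).

## 2 SPCA via Repeated SVD Thresholding

The algorithm starts from all $n$ features and shrinks the set geometrically. Each round forms a low-dimensional subspace from the leading singular vectors of $A$ and of the current submatrix. It keeps the features that are heavy for this subspace, including ones discarded earlier. It also keeps a fraction of the remaining current features. The two selection routines are as follows.

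**Lemma 2.1 (Heavy).** *Given a subspace $\mathcal G\subseteq\mathbb R^n$ of dimension at most $d$, one can find in polynomial time a set $H$ with $|H|\le12kd$ such that $\|g_{S\setminus H}\|_2\le\frac12\|g_{H\setminus S}\|_2$ for all $g\in\mathcal G$ and all $k$-sets $S$.*

**Lemma 2.2 (Thin).** *Given such a subspace and $F\subseteq[n]$, one can find in polynomial time $X\subseteq F$ with $|X|\le|F|/3+12d$ such that $\|g_F\|_2\le3\|g_X\|_2$ for all $g\in\mathcal G$.*

> **Algorithm 1** `floor-svd`
>
> **Input:** $A\succeq0$, sparsity $k$, floor $0<\lambda\le\sigma_1$.
>
> 1. Set $\tau\gets\lambda/100$ and $T\gets[n]$. Let $U$ hold the $m$ eigenvectors of $A$ with eigenvalue above $\tau$.
> 2. While $|T|>100km$:
>    - Let $Q$ hold the eigenvectors of $A_T$ with eigenvalue above $\tau$.
>    - Let $\mathcal G$ be the column span of $[\,U\ \ A_{*T}Q\,]$.
>    - Set $H\gets\mathrm{Heavy}(\mathcal G)$, then $X\gets\mathrm{Thin}(\mathcal G,T\setminus H)$, then $T\gets H\cup X$.
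> 3. Return $T$.

**Theorem 2.3.** *Algorithm 1 stops after $O(\log n)$ rounds with $|T|\le100km$. For every $k$-set $S$,*
$$\|u\|_T^2\ge\mu\|u\|_2^2\qquad\text{for all }\mu\ge\lambda\text{ and }u\in E_\mu(S).\tag{1}$$
*In particular:*

1. *$\|u\|_T\ge\|u\|_S$ for every principal direction $u$ of $S$ with $\|u\|_S^2\ge\lambda$.*
2. *$\sigma_j(A_T)\ge\sigma_j(A_S)$ for every $j$ with $\sigma_j(A_S)\ge\lambda$.*

Since $m\le100\operatorname{Tr}(A)/\lambda$, the floor $\varepsilon\operatorname{Tr}(A)$ gives $|T|=O(k/\varepsilon)$. The eigenvectors of $A_T$, padded with zeros, are orthonormal sparse components with a common support.

The proof maintains (1) in every round. Fix a principal direction $u$ of a competitor $S$. Features shared by $S$ and $T$ contribute equally to both, so only the unshared features matter. Their contribution may be arbitrarily small, and any error measured against $\|u\|_2$ would overwhelm it. The following lemma shows that $\mathcal G$ captures $B^\top u$ with an error measured against the unshared contribution itself.

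Let $V_0$ be the span of the eigenvectors of $C_{[n]}$ with eigenvalue above $\tau$. Call $T$ *good* if, for every $k$-set $S$, it satisfies (1) and
$$\|v\|_T\ge\|v\|_S\qquad\text{for all }v\in V_0.\tag{2}$$

**Lemma 2.4.** *Let $T$ be good and let $\mathcal G$ be formed from $T$ as in Algorithm 1. For every $k$-set $S$, every $\mu\ge\lambda$ and every $u\in E_\mu(S)$, there is $g\in\mathcal G$ with*
$$\|B^\top u-g\|_2\le\tfrac1{14}\left(\|u\|_{T\setminus S}^2+\|u\|_S^2-\mu\|u\|_2^2\right)^{1/2}.$$

The set $H$ beats $S$ on $g$ with room to spare. The set $X$ keeps the unshared contribution from falling by more than a constant factor in one round, so that this room covers the error. Full proofs are in Appendix A.

**Using an approximate SVD.** Our theorems are stated in exact arithmetic. Suppose instead that the eigenspaces used are those of matrices within $\xi$ of $C_{[n]}$ and $C_T$ in spectral norm, where $\xi\le\min(\tau,\sqrt{\tau\eta})/10$. Appendix A shows that (1) then holds with $\mu-\eta$ in place of $\mu$ on its right side. We may therefore work with a rational approximation of $B$ and a slightly lower floor, in time polynomial in the input length and $\log(1/\eta)$. The size remains $O(k\operatorname{Tr}(A)/\lambda)$, independently of $\eta$.

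For rational $A$ of encoding length $L$, distinct eigenvalues of principal submatrices differ by at least $2^{-\operatorname{poly}(L)}$. This follows from the root separation bound of Mahler (1964), applied to the square-free part of a product of two characteristic polynomials. Taking $\eta$ below this gap makes item 2 exact in the bit model.

## 3 SPCA via SDP Rounding

If only the total variance of $r$ components matters, the constants can be made small. Define
$$D(\lambda)=\min\left\{\frac{q}{1-\sigma_{q+1}/\lambda}:\ 1\le q\le n,\ \sigma_{q+1}<\lambda\right\}.$$
Suppose $\lambda\le\sigma_1$ and write $D=D(\lambda)$. Then $\sigma_{q+1}\ge\lambda(1-q/D)_+$ for every $q\ge0$. The trapezoid rule for a convex function gives $\sum_{q\ge0}(1-q/D)_+\ge(D+1)/2$. Therefore
$$D(\lambda)\le2\operatorname{Tr}(A)/\lambda-1.\tag{3}$$

In this section take $B=A^{1/2}$, so that $C_{[n]}=A$. We use the relaxation
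$$\max\ \sum_ib_i^\top Y_ib_i-\lambda\operatorname{Tr}(Y)\quad\text{s.t.}\quad0\preceq Y_i\preceq Y\preceq I,\quad\sum_iY_i\preceq kY,\quad\operatorname{Tr}(Y)\le r.\tag{4}$$

> **Algorithm 2** `floor-sdp`
>
> **Input:** $A\succeq0$, sparsity $k$, number of components $r$, floor $0<\lambda\le\sigma_1$.
>
> 1. Solve (4). Let $q$ attain $D(\lambda)$, and let $U_q$ hold the top $q$ eigenvectors of $A$.
> 2. Set $\hat Y\gets YU_q(U_q^\top YU_q)^\dagger U_q^\top Y$.
> 3. Return the indices $T$ of the $\min\{n,\lceil kD(\lambda)\rceil\}$ largest scores $b_i^\top\hat Yb_i$.

**Theorem 3.1.** *For every $k$-set $S$, the output of Algorithm 2 satisfies*
$$\sum_{j\le r}(\sigma_j(A_T)-\lambda)_+\ \ge\ \sum_{j\le r}(\sigma_j(A_S)-\lambda)_+.$$
*For $\lambda=\varepsilon\operatorname{Tr}(A)$, it has at most $2k/\varepsilon$ elements.*

*Proof.* The size bound follows from (3). The value of (4) is at least the right side of the claim. To see this, let $Y$ project onto those of the top $r$ eigenvectors of $C_S$ whose eigenvalue exceeds $\lambda$. Set $Y_i=Y$ for $i\in S$ and $Y_i=0$ otherwise.

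Now take any feasible solution. Write $Y_i=Y^{1/2}K_iY^{1/2}$ with $K_i$ supported on the range of $Y$. Then $0\preceq K_i\preceq I$ and $\sum_iK_i\preceq kI$. Let $\Pi$ be the orthogonal projector onto the range of $Y^{1/2}U_q$. We have
$$\hat Y=Y^{1/2}\Pi Y^{1/2},\qquad0\preceq\hat Y\preceq Y,\qquad(Y-\hat Y)U_q=0.$$
The numbers $w_i=\|\Pi K_i\Pi\|_2$ lie in $[0,1]$ and satisfy $\sum_iw_i\le\sum_i\langle\Pi,K_i\rangle\le kq$.

For $\gamma\in(0,1)$ put $p_i=w_i/(\gamma+(1-\gamma)w_i)$, which is at most $\min(1,w_i/\gamma)$. We claim that
$$K_i\preceq M_i:=p_i\Pi+\frac{I-\Pi}{1-\gamma}.$$
If $w_i=0$, then $K_i\Pi=0$ and the claim is clear. Otherwise $M_i^{-1}=(\gamma/w_i)\Pi+(1-\gamma)I$. Since $\|K_i^{1/2}\Pi K_i^{1/2}\|_2=w_i$, we get $K_i^{1/2}M_i^{-1}K_i^{1/2}\preceq I$, which is equivalent to the claim.

It follows that $Y_i\preceq p_i\hat Y+(Y-\hat Y)/(1-\gamma)$. Also $\langle A,Y-\hat Y\rangle\le\sigma_{q+1}\operatorname{Tr}(Y-\hat Y)$, so
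$$\sum_ib_i^\top Y_ib_i\le\sum_ip_i\,b_i^\top\hat Yb_i+\frac{\sigma_{q+1}}{1-\gamma}\operatorname{Tr}(Y-\hat Y).$$
Take $\gamma=1-\sigma_{q+1}/\lambda$, or let $\gamma\to1$ if $\sigma_{q+1}=0$. Then $\sum_ip_i\le kD(\lambda)$, so the first sum on the right is at most $\langle C_T,\hat Y\rangle$. Hence
$$\sum_ib_i^\top Y_ib_i-\lambda\operatorname{Tr}(Y)\le\langle C_T-\lambda I,\hat Y\rangle.\tag{5}$$
Because $0\preceq\hat Y\preceq I$ and $\operatorname{Tr}(\hat Y)\le r$, the right side is at most $\sum_{j\le r}(\sigma_j(A_T)-\lambda)_+$. ∎

For one component, the floor need not be supplied.

**Corollary 3.2.** *For $A\ne0$, one SDP yields a unit vector $z$ with $z^\top Az\ge\mathcal Z^*$ and $\|z\|_0\le\lceil k(2\operatorname{Tr}(A)/\mathcal Z^*-1)\rceil$.*

*Proof.* Solve (4) with $r=1$ and $\lambda=0$. Its value $\nu$ satisfies $\mathcal Z^*\le\nu\le\langle A,Y\rangle\le\sigma_1$. Round this solution using the floor $\nu$. By (5), $\langle C_T-\nu I,\hat Y\rangle\ge0$. Moreover $\hat Y\ne0$, since otherwise $YU_q=0$ and $\nu\le\langle A,Y\rangle\le\sigma_{q+1}<\nu$. Thus $\sigma_1(A_T)\ge\nu$. Let $z$ be the top eigenvector of $A_T$ and apply (3). ∎

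**Using an approximate SDP solution.** Inequality (5) holds for every feasible point. Finite precision therefore costs an additive $\eta$, in time polynomial in $\log(1/\eta)$, and at most one more feature from rounding $kD(\lambda)$. For $r=1$, root separation again removes $\eta$.

## 4 Lower Bounds

**Proposition 4.1.** *For all $k,m\ge1$ there is a matrix of rank $m$ and trace $m\lambda$ on which item 1 of Theorem 2.3 forces $|T|\ge km$.*

*Proof.* Let the columns of $B$ be $k$ copies of $\sqrt{\lambda/k}\,e_j$ for each $j\le m$. If $S$ is the $j$-th group, then $e_j$ is a principal direction of $S$ with variance $\lambda$. Since $\|e_j\|_T^2=\lambda|T\cap S|/k$, we need $T\supseteq S$. ∎

To match $\mathcal Z^*$ alone, $k$ features always exist, so the obstacle can only be computational. We use the following case of the Dense versus Random hypothesis (Bhaskara et al., 2010; Chlamtáč et al., 2012, Hypothesis 2.3).

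**Hypothesis.** *For each fixed $\alpha\in(0,1/2)$, no polynomial-time algorithm distinguishes, with high probability, $G(N,N^{\alpha-1})$ from $N$-vertex graphs in which some $K=\lfloor N^\alpha\rfloor$ vertices induce average degree at least $K^{\alpha/2}$.*

**Theorem 4.2.** *Assume the hypothesis, and fix $c\ge1$ and $\delta\in(0,1)$. No polynomial-time algorithm, given $A\succeq0$, $k$ and $\varepsilon$ with $\mathcal Z^*\ge\varepsilon\operatorname{Tr}(A)$, always returns $T$ with*
$$|T|\le k^c/\varepsilon^{1-\delta}\qquad\text{and}\qquad\sigma_1(A_T)\ge(1-n^{-3})\mathcal Z^*.$$

The reduction turns a dense subgraph into a short linear dependency, as in hardness proofs for the spark of a matrix (see Tillmann and Pfetsch, 2014).

*Proof.* Set $\alpha=\delta/(c+4)$, and consider a graph with $N$ vertices and $n$ edges, for large $N$. If $n\notin[N,N^{1+\alpha}]$, answer "dense". This happens with probability $o(1)$ for the random graph.

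Otherwise, use a small-bias code (Naor and Naor, 1993) to choose $s_1,\dots,s_N\in\{\pm1\}^d$ with $d=O(\log N)$ and $|s_a^\top s_b|\le d/12$ for $a\ne b$. Let $M$ have a block of $d$ rows for each vertex and a column for each edge. The column of $\{a,b\}$ contains $s_b$ in block $a$, contains $s_a$ in block $b$, and is zero elsewhere. Put
$$A=I-\frac{M^\top M}{2dn},\qquad k=dK+1,\qquad\varepsilon=1/n.$$
Since $\|M\|_F^2=2dn$, we have $0\preceq A\preceq I$. Also $\mathcal Z^*\ge\max_iA_{ii}\ge\varepsilon\operatorname{Tr}(A)$. Run the algorithm, and answer "dense" exactly when $|T|\le N^{1-2\alpha}$ and $\sigma_1(A_T)\ge1-n^{-3}$.

*Dense case.* The dense subgraph has at least $k$ edges, and their columns lie in a space of dimension $dK$. So $M$ has a nonzero $k$-sparse kernel vector, and $\mathcal Z^*=1$. The output has size at most $N^{c\alpha+1+\alpha-\delta+o(1)}\le N^{1-2\alpha}$, so we answer correctly.

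*Random case.* For $t\le2N^{1-2\alpha}$, the probability that some $t$ vertices span at least $3t$ edges is at most
$$(eN/t)^t\,(etN^{\alpha-1}/6)^{3t}\le(2N^{-\alpha})^t.$$
With high probability this occurs for no such $t$. By Hall's theorem, the edges of any set $T$ with $|T|\le N^{1-2\alpha}$ can then be assigned to endpoints so that each vertex receives at most three.

Let $x$ be a unit vector supported on $T$, and let $y_a$ be block $a$ of $Mx$. Suppose the edge $f=\{a,b\}$ is assigned to $a$. Taking the inner product of $y_a$ with $s_b$ gives
$$|x_f|\le\frac{\|y_a\|_2}{\sqrt d}+\frac1{12}\sum_{f'\ni a}|x_{f'}|.$$
Summing over $f$ yields $\|x\|_1\le3\sqrt{N/d}\,\|Mx\|_2+\frac12\|x\|_1$. Hence $\|Mx\|_2^2\ge d/(36N)$, and
$$x^\top Ax\le1-\frac1{72Nn}<1-n^{-3}.$$
We again answer correctly, which contradicts the hypothesis. ∎

## 5 Conclusion, limitations, and future work

A single set of $O(k/\varepsilon)$ features, computable in polynomial time, dominates every $k$-subset in every principal component above $\varepsilon\operatorname{Tr}(A)$, and this size is optimal. We have not run experiments, and the constants in Theorem 2.3 are too large to predict practical behavior.

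Three questions remain. Can the guarantee of Theorem 2.3 be achieved with $O(kD(\lambda))$ features? Can it be achieved in nearly input-sparsity time? Finally, Theorem 4.2 is conditional and tolerates only an inverse-polynomial error. Does a constant-factor approximation also require nearly $k/\varepsilon$ features?

## Appendix A. SPCA via Repeated SVD Thresholding: Proofs

**Proof of Lemma 2.1.** Let $h_1,\dots,h_n$ be the rows of a basis matrix of $\mathcal G$. We first show that every index set $F$ contains a *layer*: a set $X$ with $|X|\le3d$ such that $h_ih_i^\top\preceq\Gamma_X:=\sum_{j\in X}h_jh_j^\top$ for all $i\in F$.

If $|F|\le3d$, take $X=F$. Otherwise work in the span of $\{h_i:i\in F\}$, which we may assume is nonzero. Start with the basis chosen by Gram–Schmidt with largest-residual pivoting, padded to $3d$ indices. While some $i\in F\setminus X$ has $h_i^\top\Gamma_X^{-1}h_i>1$, add it, which more than doubles $\det\Gamma_X$. The $3d+1$ leverage scores $h_j^\top\Gamma_X^{-1}h_j$ now sum to at most $d$, so one is below $1/3$. Remove that index. The swap multiplies the determinant by more than $4/3$.

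In the Gram–Schmidt basis, the $j$-th coordinate of every vector is bounded in magnitude by the $j$-th pivot length. By Hadamard's inequality, the determinant never exceeds $(3d)^d$ times its initial value. So the process ends with a layer after $O(d\log(3d))$ swaps.

Remove $4k$ successive layers from $[n]$, and let $H$ be their union. Let $k'=|S\setminus H|$, which we may assume is positive. At most $k-k'$ layers meet $S$, so at least $4k'$ layers avoid it. Each layer $X$ satisfies
$$\|g_X\|_2^2\ge\max_{i\notin H}g_i^2\ge\|g_{S\setminus H}\|_2^2/k'.$$
Summing over the layers that avoid $S$ proves the lemma. ∎

**Proof of Lemma 2.2.** Restrict $\mathcal G$ to the coordinates in $F$, and let $d$ now denote the dimension of the restriction. We may assume $d\ge1$. Choose a basis matrix whose rows satisfy $\sum_{i\in F}h_ih_i^\top=9I$. It suffices to find $X$ with $\Gamma:=\sum_{i\in X}h_ih_i^\top\succeq I$.

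Put $\Delta=1/(2|F|/9+8d)$. We maintain $X$ and a number $\ell$ such that
$$\Gamma-\ell I\succ0\qquad\text{and}\qquad\operatorname{Tr}\big((\Gamma-\ell I)^{-1}\big)\le2d,$$
starting from $X=\emptyset$ and $\ell=-1/2$. These conditions imply $\Gamma-\ell I\succeq I/(2d)\succeq2\Delta I$. So we are done once $\ell+\Delta>1$.

Suppose $\ell+\Delta\le1$. Let $P=\Gamma-(\ell+\Delta)I$, $\phi=\operatorname{Tr}(P^{-1})$ and $\psi=\operatorname{Tr}(P^{-2})$. Since $P\succeq(\Gamma-\ell I)/2$, we have $\phi\le4d$. If $\phi\le2d$, increase $\ell$ by $\Delta$ and leave $X$ unchanged.

Otherwise $\psi\ge\phi^2/d\ge2\phi$, and
$$\phi-2d\le\Delta\operatorname{Tr}\big(P^{-1}(\Gamma-\ell I)^{-1}\big)\le\Delta\psi.$$
The unused vectors satisfy $\frac19\sum_{i\in F\setminus X}h_ih_i^\top=I-\Gamma/9$, and
$$\langle I-\Gamma/9,P^{-2}\rangle=\psi-\frac{\phi+(\ell+\Delta)\psi}9\ge\frac\psi2.$$
Consequently,
$$\frac19\sum_{i\in F\setminus X}\left(\frac{h_i^\top P^{-2}h_i}{\Delta\psi}-h_i^\top P^{-1}h_i\right)\ge\frac1{2\Delta}-4d=\frac{|F|}9.$$
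Some term of the sum is therefore at least $1$. For that index, the Sherman–Morrison formula gives
$$\operatorname{Tr}\big((P+h_ih_i^\top)^{-1}\big)=\phi-\frac{h_i^\top P^{-2}h_i}{1+h_i^\top P^{-1}h_i}\le\phi-\Delta\psi\le2d.$$
Add $i$ to $X$ and increase $\ell$ by $\Delta$. The number of steps is at most $3/(2\Delta)=|F|/3+12d$. ∎

**Proof of Lemma 2.4.** Put
$$f=\|u\|_{T\setminus S},\qquad x=\|u\|_{S\setminus T},\qquad e=\big(\|u\|_S^2-\mu\|u\|_2^2\big)^{1/2},\qquad R=\sqrt{f^2+e^2}.$$
We have $\|u\|_T^2-\mu\|u\|_2^2=R^2-x^2$. So (1) for this $u$ and $\mu$ is equivalent to $x\le R$, and this holds because $T$ is good.

Let $W$ be the span of the eigenvectors of $C_T$ with eigenvalue above $\tau$. This is the column span of $B_{*T}Q$. Likewise $B^\top V_0$ is the column span of $U$. Hence $\mathcal G=B^\top(V_0+W)$.

Let $w$ be the projection of $u$ onto $W^\perp$, so that $\|w\|_T\le\sqrt\tau\|w\|_2$. Split $w=v_0+y_0$ with $v_0\in V_0$ and $y_0\perp V_0$. Then $\|y_0\|_{[n]}\le\sqrt\tau\|w\|_2$, and (2) gives
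$$\|w\|_S\le\|v_0\|_T+\sqrt\tau\|w\|_2\le\|w\|_T+2\sqrt\tau\|w\|_2\le3\sqrt\tau\|w\|_2.$$

Let $P$ be the positive part of $C_S-\mu I$, so that $0\preceq P\preceq C_S$. Since $u\in E_\mu(S)$, we have $(C_S-\mu I)u=Pu$ and $u^\top Pu=e^2$. Now use the invariance of $W^\perp$ under $C_T$, the identity $C_T=C_S+C_{T\setminus S}-C_{S\setminus T}$, and Cauchy–Schwarz:
$$\begin{aligned}(\mu-\tau)\|w\|_2^2&\le w^\top(\mu I-C_T)u\\&=-w^\top Pu-w^\top C_{T\setminus S}u+w^\top C_{S\setminus T}u\\&\le\|w\|_S\,e+\|w\|_T\,f+\|w\|_S\,x\\&\le\sqrt\tau\|w\|_2\,(3e+f+3x)\ \le\ 7\sqrt\tau\|w\|_2\,R.\end{aligned}\tag{6}$$
As $\mu-\tau\ge99\tau$, this gives $\sqrt\tau\|w\|_2\le7R/99\le R/14$.

Finally, let $y$ be the projection of $u$ onto $(V_0+W)^\perp$, and put $g=B^\top(u-y)\in\mathcal G$. Then $\|y\|_2\le\|w\|_2$ and $y\perp V_0$. Therefore
$$\|B^\top u-g\|_2=\|y\|_{[n]}\le\sqrt\tau\|w\|_2\le R/14.\qquad∎$$

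**Proof of Theorem 2.3.** By interlacing, $Q$ has at most $m$ columns, so $\dim\mathcal G\le2m$. While $|T|>100km$, the next set $T'=H\cup X$ has size
$$|T'|\le24km+|T|/3+24m\le0.82\,|T|.$$
This bounds the number of rounds.

The set $[n]$ is good. We show that if $T$ is good, then so is $T'$. Condition (2) for $T'$ follows from Lemma 2.1, because $B^\top V_0\subseteq\mathcal G$ and $H\subseteq T'$.

For (1), fix $S$, $\mu$ and $u$. Let $f,e,R,g$ be as in the proof of Lemma 2.4, and let $\theta=R/14$. Define
$$f'=\|u\|_{T'\setminus S},\qquad x'=\|u\|_{S\setminus T'},\qquad R'=\sqrt{f'^2+e^2},\qquad a=\|g_{T'\setminus S}\|_2.$$
We must show $x'\le R'$. By Lemma 2.4, $\|u\|_F$ and $\|g_F\|_2$ differ by at most $\theta$ for every index set $F$. In particular, $a\le f'+\theta$.

The sets $X$ and $H$ are disjoint, so $X\cap S\subseteq S\setminus H$. Lemmas 2.2 and 2.1 give
$$\begin{aligned}\|g_{T\setminus S}\|_2^2&\le\|g_{H\setminus S}\|_2^2+\|g_{T\setminus H}\|_2^2\\&\le\|g_{H\setminus S}\|_2^2+9\|g_{X\setminus S}\|_2^2+9\|g_{S\setminus H}\|_2^2\\&\le\tfrac{13}4\|g_{H\setminus S}\|_2^2+9\|g_{X\setminus S}\|_2^2\ \le\ 9a^2.\end{aligned}$$
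Hence $f\le3a+\theta\le3f'+4\theta$, and so $14\theta=R\le3R'+4\theta$. That is, $\theta\le0.3R'$. Applying Lemma 2.1 once more,
$$x'\le\|g_{S\setminus H}\|_2+\theta\le\frac a2+\theta\le\frac{f'}2+\frac{3\theta}2\le0.95R'.$$
Thus $T'$ is good, and by induction the output satisfies (1).

Item 1 is the case $\mu=\|u\|_S^2$. For item 2, take $\mu=\sigma_j(A_S)$. Then $E_\mu(S)$ has dimension at least $j$, and the Courant–Fischer theorem gives $\sigma_j(A_T)\ge\mu$. ∎

**Approximate eigenspaces.** Suppose $V_0$ and $W$ come from symmetric matrices within $\xi\le\min(\tau,\sqrt{\tau\eta})/10$ of $C_{[n]}$ and $C_T$, and set $\mathcal G=B^\top(V_0+W)$. Let $m$ now count the eigenvalues of $A$ above $0.9\tau$, which bounds both dimensions. Redefine $e^2=\|u\|_S^2-(\mu-\eta)\|u\|_2^2$. Then $u^\top Pu\le e^2$ and $\|u\|_2\le R/\sqrt\eta$, and $x\le R$ now means $\|u\|_T^2\ge(\mu-\eta)\|u\|_2^2$.

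The seminorm bounds hold with $1.1\tau$ in place of $\tau$, and the first line of (6) gains a term $\xi\|w\|_2\|u\|_2\le0.1\sqrt\tau\|w\|_2R$. Since $3e+f+3x\le(3+\sqrt{10})R$, the constant $7$ in (6) can be replaced by $6.6$. Then $\|y\|_{[n]}\le\sqrt{1.1}\cdot6.6R/99\le R/14$, and the induction goes through unchanged.
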